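\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\HVP}{\textsc{HVP}}
\newcommand{\HSP}{\textsc{HSP}}

\title{Relating haplotyper voting and selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflicting haplotype reconstructions can be merged by voting for a
consensus or by selecting one of them. K\"a\"ari\"ainen, Landwehr,
Lappalainen and Mielik\"ainen showed that, under the triangle inequality,
an optimal solution to either problem yields a $2$-approximation for the
other. We prove their full statement in two lines. The proof is simpler
than theirs, but its key step is the folklore argument for metric medians,
and we have not found a proof simpler than that one.

We show instead that the argument uses the fewest possible instances of the
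triangle inequality. For switch distance we also determine the exact
factors: with $l\geq 2$ haplotypers, they are $2-2/l$ for approximating
voting and $(l-1)/\lceil l/2\rceil$ for approximating selection.
\end{abstract}

\section{Introduction}

Genotyping tells which two alleles an individual carries at each marker,
but leaves open which alleles lie on the same chromosome. Programs that
infer this information are called \emph{haplotypers}. They often disagree,
and the correct answer is seldom available to decide between them.

K\"a\"ari\"ainen et al.~\cite{KLLM07} therefore proposed to run several
haplotypers and report a reconstruction with the least total distance to
their outputs. In \emph{voting} any reconstruction may be reported, and in
\emph{selection} only one of the outputs. Their Proposition~1 says that the
two approaches approximate each other within a factor of two. No result in
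their paper is labelled a theorem. We take this one as the main result,
since it connects the two problems for all the distances they study.

This note gives a short proof of that proposition and examines how much
room for improvement is left. The proof simplifies the original, but it
only matches the simplest argument in the literature on medians. Our
additions are a lower bound on the use of the triangle inequality
(Proposition~\ref{p:needed}) and the exact factors for switch distance
(Proposition~\ref{p:switch}).

\section{Haplotype reconstructions}

A \emph{haplotype} over $m$ markers is a string in $\{0,1\}^m$, and a
\emph{reconstruction} is an unordered pair $h=\{h^1,h^2\}$ of haplotypes,
possibly equal. Its \emph{genotype} lists the unordered pairs
$\{h^1[p],h^2[p]\}$ for $p=1,\ldots,m$. Marker $p$ is \emph{heterozygous}
if $h^1[p]\neq h^2[p]$. We write $m'$ for the number of such markers.

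Let $X$ be the set of admissible reconstructions, for instance all pairs or
all pairs with a given genotype. A \emph{distance function} is a symmetric
map $d\colon X\times X\to\mathbb{R}_{\geq0}$ with $d(x,x)=0$. As
in~\cite{KLLM07}, we write the triangle inequality in the form
\begin{equation}\label{eq:triangle}
d(x,y)\leq d(x,z)+d(y,z).
\end{equation}

\section{Voting and selection}

Voting is a median problem, and approximating a median by an input point is
an old idea. Gusfield~\cite{Gus97} takes the input nearest to an optimal
consensus string and obtains the factor $2-2/l$ for $l$ strings. Guha et
al.~\cite{GMMO00} move cluster centres to their nearest input points in the
$k$-median problem. The shortest version we know is the folklore one
recorded by Chakraborty, Das and Krauthgamer~\cite[Eq.~(1)]{CDK20}. It is
the key step below.

The original proof~\cite{KLLM07} establishes four inequalities separately.
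For each of the two upper bounds, it compares the smallest distance to the
consensus with the average distance. The folklore step needs no averaging,
and a single use of it gives both directions.

\subsection{Problem definitions}

\begin{problem}[Voting and selection]
Given inputs $h_1,\ldots,h_l\in X$, define the cost of $x\in X$ as
\[
C(x)=\sum_{i=1}^l d(h_i,x).
\]
The Haplotyper Voting Problem (\HVP) is to minimize $C$ over $X$. The
Haplotyper Selection Problem (\HSP) is to minimize $C$ over
$\{h_1,\ldots,h_l\}$.
\end{problem}

Throughout, $v$ is an optimal solution of \HVP, $s$ is an optimal solution
of \HSP, and $h_j$ is an input nearest to $v$. Any choice is allowed in
case of ties.

\begin{proposition}[{\cite[Proposition 1]{KLLM07}}]\label{p:main}
If $d$ satisfies the triangle inequality, then
\begin{enumerate}
\item $v$ and $s$ are feasible for \HVP, and $C(v)\leq C(s)\leq 2C(v)$;
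\item $h_j$ is feasible for \HSP, and $C(s)\leq C(h_j)\leq 2C(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Feasibility holds by definition. Since $h_j$ is nearest to $v$, every $i$
satisfies
\begin{equation}\label{eq:term}
d(h_i,h_j)\leq d(h_i,v)+d(h_j,v)\leq 2d(h_i,v).
\end{equation}
Summing over $i$, and using the optimality of $v$ and $s$, we get
\[
C(v)\leq C(s)\leq C(h_j)\leq 2C(v)\leq 2C(s). \qedhere
\]
\end{proof}

The proof uses no property of $d$ other than~\eqref{eq:triangle}. Because
\eqref{eq:term} holds term by term, the same proof works when $C$ is a sum
with nonnegative weights, or the largest distance to an input.

None of the conditions on $v$, $s$ and $h_j$ can simply be dropped. Let
$X=\{a,b\}$ with $d(a,b)=1$, and take the inputs $b,a,\ldots,a$ with
$l\geq4$. Then $C(a)=1$ and $C(b)=l-1>2$. The conclusion fails when
$(v,s,h_j)$ is $(b,a,b)$, $(a,b,a)$ or $(a,a,b)$, and each of these choices
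violates just one of the three conditions.

The remaining ingredient is the triangle inequality. The case $i=j$
of~\eqref{eq:term} is trivial, so the proof needs $l-1$ instances of it.
The next proposition shows that fewer do not suffice.

\begin{proposition}\label{p:needed}
Let $l\geq3$, let $h_1,\ldots,h_l,v$ be distinct elements of $X$, and fix
indices $i\neq j$. There is a distance function on $X$ such that
\begin{enumerate}
\item \eqref{eq:triangle} holds whenever $\{x,y\}\neq\{h_i,h_j\}$;
\item $v$ solves \HVP\ and $h_j$ is an input nearest to $v$;
\item $C(h_j)>2C(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $d(h_k,v)=1$ for all $k$, put $d(h_i,h_j)=2l+1$, and give every other
pair of distinct elements distance $2$.

If $z\in\{x,y\}$, then \eqref{eq:triangle} is an equality. Otherwise its
right side is at least $2$, and its left side is at most $2$ unless
$\{x,y\}=\{h_i,h_j\}$. This proves the first claim.

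We have $C(v)=l$, while every other element has cost at least $2(l-1)>l$.
All inputs are equally near to $v$, so the second claim holds.

Finally, an input other than $h_i$ and $h_j$ has cost $2(l-1)$. Hence
\[
C(h_j)=2(l-2)+2l+1>4(l-1)\geq 2C(s). \qedhere
\]
\end{proof}

Thus any fixed list of triangle inequalities that implies
Proposition~\ref{p:main} must contain, for each $i\neq j$, one with left
side $d(h_i,h_j)$. This is only one measure of the size of a proof, and we
claim minimality in no wider sense.

\subsection{Distance functions}

We now check that Proposition~\ref{p:main} applies to the three distances
of~\cite{KLLM07}, and sharpen it for switch distance.

\paragraph{Hamming distance.}
A distance $d$ between haplotypes extends to reconstructions by
\[
d(x,y)=\min\{d(x^1,y^1)+d(x^2,y^2),\ d(x^1,y^2)+d(x^2,y^1)\}.
\]
Starting from the number of differing positions gives the Hamming distance
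$d_H$. The following fact is proved by cases in~\cite{KLLM07}. The standard
device of composing optimal matchings avoids the cases.

\begin{proposition}[{\cite[Proposition 2]{KLLM07}}]\label{p:pairs}
If $d$ satisfies the triangle inequality on haplotypes, then its extension
satisfies it on reconstructions.
\end{proposition}

\begin{proof}
Fix an order of $z$. Order each of $x$ and $y$ so that matching equal
superscripts attains its distance to $z$. Then
\[
d(x,y)\leq\sum_{t=1}^2 d(x^t,y^t)
\leq\sum_{t=1}^2\bigl(d(x^t,z^t)+d(y^t,z^t)\bigr)=d(x,z)+d(y,z). \qedhere
\]
\end{proof}

\paragraph{Switch distance.}
Let $X$ consist of the reconstructions of a genotype with $m'\geq1$. The
\emph{switch sequence} of $h\in X$ has one bit for every two consecutive
heterozygous markers, and the bit is $1$ if $h^1$ differs at these markers.
This identifies $X$ with $\{0,1\}^{m'-1}$. The \emph{switch distance}
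counts the positions where two switch sequences differ, so it satisfies the
triangle inequality.

The first bound below and its proof are Gusfield's~\cite{Gus97}. We know of
no earlier statement of the second. Related to it, Newling and
Fleuret~\cite{NF16} give a Euclidean example in which the input nearest to
the median is the worst input.

\begin{proposition}\label{p:switch}
For switch distance and $l\geq2$,
\[
C(s)\leq\Bigl(2-\frac2l\Bigr)C(v)
\qquad\text{and}\qquad
C(h_j)\leq\frac{l-1}{\lceil l/2\rceil}\,C(s).
\]
Neither factor can be reduced for any $l$.
\end{proposition}

\begin{proof}
Let $r=d(h_j,v)$, so that $C(v)\geq lr$. Summing the first inequality
of~\eqref{eq:term} over $i\neq j$ gives
\begin{equation}\label{eq:sharp}
C(s)\leq C(h_j)\leq C(v)+(l-2)r,
\end{equation}
and the first bound follows.

Let $\varepsilon=1$ if $l$ is odd and $\varepsilon=0$ otherwise. The cost
is a sum of independent contributions from the positions of the switch
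sequence. For odd $l$, each bit of $v$ therefore agrees with a strict
majority of the inputs, and flipping it raises the cost by at least one. In
that case $C(s)\geq C(v)+d(s,v)\geq C(v)+r$. So for every $l$,
\[
C(s)\geq C(v)+\varepsilon r\geq(l+\varepsilon)r.
\]
As $l-2-\varepsilon\geq0$, inequality~\eqref{eq:sharp} now yields
\[
C(h_j)\leq C(s)+(l-2-\varepsilon)r
\leq\frac{2l-2}{l+\varepsilon}\,C(s)
=\frac{l-1}{\lceil l/2\rceil}\,C(s).
\]

For tightness, let $e_p$ be the switch sequence whose only $1$ is at
position $p$. In both examples below no position has a strict majority of
ones, so we may take $v$ to be the zero sequence. The inputs
$e_1,\ldots,e_l$ give $C(v)=l$ and $C(s)=2(l-1)$. Next take one copy of
$e_1$, $\lfloor l/2\rfloor$ copies of $e_2$ and $\lceil l/2\rceil-1$ copies
of $e_3$. All inputs are at distance $1$ from $v$, so we may take
$h_j=e_1$. Then $C(h_j)=2(l-1)$ and $C(s)=C(e_2)=2\lceil l/2\rceil$.
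\end{proof}

For example, with three haplotypers the input nearest to the vote always
solves \HSP\ exactly. The second factor is $4/3$ for five haplotypers and
$5/3$ for six.

\paragraph{$k$-Hamming distance.}
For a fixed genotype, this distance adds up $d_H$ over all windows of $k$
consecutive heterozygous markers, and it equals $d_H$ if $m'<k$. Each
summand satisfies the triangle inequality by Proposition~\ref{p:pairs}, and
hence so does the sum.

\subsection{Algorithms and complexity}

Selection takes $O(l^2)$ distance evaluations, so Proposition~\ref{p:main}
gives a polynomial-time $2$-approximation of \HVP\ for all three distances.
K\"a\"ari\"ainen et al.\ suspected that exact voting is NP-complete for
$d_H$. This follows from a theorem of Gillis and
Vavasis~\cite[Theorem~1]{GV18}: given $A\in\{-1,1\}^{l\times m}$ and an
integer $K$, it is NP-hard to decide whether
\[
\|A\|_{\infty\to1}=\max_{w\in\{-1,1\}^m}\|Aw\|_1\geq K.
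\]
Roth and Viswanathan~\cite{RV08} proved an equivalent result earlier in the
language of coding theory. Nothing above depends on this theorem.

\begin{proposition}
For $d=d_H$, deciding whether \HVP\ has a solution of at most a given cost
is NP-complete. This holds whether $X$ contains all pairs or only those
with the genotype of the inputs.
\end{proposition}

\begin{proof}
A solution is a certificate, so the problem is in NP. Write the alleles as
$\pm1$, and let the inputs be $h_i=\{a_i,-a_i\}$, where $a_i$ is row $i$ of
$A$. For a pair $x$, put $w=(x^1-x^2)/2\in[-1,1]^m$. Two sign vectors $a,b$
differ in $(m-\langle a,b\rangle)/2$ positions. Hence
$d_H(h_i,x)=m-|\langle a_i,w\rangle|$ and $C(x)=lm-\|Aw\|_1$. By convexity,
$\|Aw\|_1$ attains its maximum over $[-1,1]^m$ at a sign vector $w$. That
vector arises from $x=\{w,-w\}$, which has the genotype of the inputs. In
both versions the optimal cost is therefore $lm-\|A\|_{\infty\to1}$.
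\end{proof}

\section{Conclusions}

Both approximation guarantees of K\"a\"ari\"ainen et al.\ follow from one
observation: moving the consensus to its nearest input at most doubles its
distance to each input. This reduces their proof to two lines. The
observation is folklore, so we have not improved on the simplest known
argument. We have shown that its number of triangle inequalities cannot be
reduced, and that a small refinement gives the exact factors for switch
distance.

\end{document}
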